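# Constrained Linear MPC with a Fixed Barrier and Unpredictable Disturbances at Amortized Cost Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time algorithms for Model Predictive Control (MPC) are usually certified through a regularity constant and a limit on the variation of the state, and each iteration takes time linear in the horizon $H$. We show that the closed-loop cost can replace these constants for linear time-varying plants with polyhedral constraints and convex quadratic costs. We consider MPC with a logarithmic barrier of fixed weight $\mu$ and no receding terminal cost or constraint. We assume that the problems remain strictly feasible and that the disturbances have zero conditional mean. Let $\Gamma$ be one plus the expected average closed-loop stage cost, barrier included, measured from its minimum in units of $\mu$.

A prediction-correction method reaches accuracy $\eta$ with $O(\Gamma+\log\log 1/\eta)$ Hessian inversions per sample, for every horizon. Up to a logarithm of slack ratios, $\Gamma$ can be replaced by $\sqrt\Gamma$. Our main result is a variant that uses only $O(\Gamma\log^{15}H)$ single-stage matrix operations per sample. At every sample it holds a feasible plan for the whole horizon that satisfies the optimality conditions with all complementarity products at most $\mu$. The bounds are amortized over the run, hold in expectation and in exact arithmetic, and exclude one single-stage centering problem per sample. They require no stability, controllability, strong convexity or nondegeneracy.

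## I. Introduction

MPC is valued for its ability to enforce constraints, and its price is an optimization problem at every sample. Consecutive problems are similar, so one would like to pay only for what has changed. Paternain, Morari and Ribeiro [1] make this precise for nonlinear plants without inequality constraints. They track the solution with two Hessian inversions per sample, provided that the Hessian of the Lagrangian is uniformly invertible and the state moves slowly enough. Analyses of the real-time iteration rest on comparable hypotheses [2], [3]. Guarantees uniform in the horizon have been derived from exponential decay of sensitivity, which calls for uniform second-order and controllability conditions [4], [5]. Such hypotheses can fail already for linear plants, because of degenerate constraints, linear costs or long periods of saturation.

Interior-point methods do not need them. With $\nu$ inequalities per stage they take about $\sqrt{\nu H}$ Newton steps, each of cost linear in $H$ [6], [7]. Data structures reduce the total to nearly linear in $H$ [8], [9]. These bounds are paid anew at each sample. Warm-start bounds involve condition measures [10], and other real-time schemes modify the reference [11] or relax the constraints [12]. Yet Wang and Boyd [13] observed that, under random disturbances, a fixed barrier weight and a few warm-started Newton steps give good control. We know of no general bound for such controllers that is free of both the horizon and the conditioning.

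The authors of [1] point out that in MPC, unlike in time-varying optimization, the output of the algorithm determines the future problems. We turn this feature into a complexity bound. Every revision of the plan raises its cost by a Bregman divergence plus a term linear in the disturbance. If the disturbance is unpredictable, the linear terms have mean zero. The revisions therefore add up to the cost that the plant eventually incurs.

We prove that (i) this accounting holds at every time scale (Proposition 2), and that (ii) it bounds the average number of Hessian inversions independently of the horizon (Theorem 1). We then show that (iii) it suffices to relinearize a few stages per sample, so that the arithmetic is polylogarithmic in the horizon even when the entire plan moves (Theorem 2). For bounded costs and a feasibility margin, the bounds can be evaluated a priori (Corollary 1). The results concern linear plants, a fixed barrier weight and averages over the run. They do not give a deadline for each sample, and feasibility is assumed.

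Several of the tools are known. Partial Hessian updates go back to Karmarkar [14], and counting them over dyadic time scales is standard for robust interior-point methods [8], [15]. Amortization over a sequence of related problems appears in [16] for monotone updates. Telescoping a value function is standard in the analysis of re-solving policies [17]. Selective relinearization and back-substitution are used in iSAM2 [18], and tree-structured Riccati computations in [19], [20]. The proof of Proposition 3 adapts the cup game of [21]. Our contribution is the bound on plan revisions by the closed-loop cost, and its use to bound computation.

## II. Model Predictive Control

Consider a run of $T$ samples of the plant
$$x(k+1)=A_kx(k)+B_ku(k)+c_k+w(k),\tag{1}$$
with $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^p$. Write $d=n+p$ and $y_t=(x_t,u_t)$. Stage $t$ has a cost $\ell_t(y_t)$ and a slack vector $s_t(y_t)=g_t-G_ty_t\in\mathbb R^\nu$. All data are deterministic except the disturbances $w(k)$. For $2\le H\le T$, define the window
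$$W_k=\{t:\max(k,0)\le t<\min(k+H,T)\}.$$
At time $k$ the MPC problem is
$$\min\sum_{t\in W_k}\ell_t(y_t)\quad\text{s.t.}\quad x_k=x(k),\quad x_{t+1}=A_tx_t+B_tu_t+c_t,\quad s_t(y_t)\ge0.\tag{2}$$
Barrier MPC [13], [22] fixes $\mu>0$ and replaces the costs and inequalities by
$$\phi_t(y_t)=\frac{\ell_t(y_t)}{\mu}-\sum_{i=1}^{\nu}\log s_{t,i}(y_t)-\text{const}.$$

**Assumption 1.** Each $\ell_t$ is a convex quadratic, possibly linear. Each $\phi_t$ has a positive definite Hessian and attains its minimum, which we normalize to zero.

The condition on $\phi_t$ holds whenever the stage polyhedron is bounded and strictly feasible.

**Assumption 2.** Almost surely, problem (2) is strictly feasible at every sample of the closed loop.

**Assumption 3.** The disturbances are integrable and $\mathbb E[w(k)\mid w(0),\dots,w(k-1)]=0$.

Assumption 2 holds for input constraints and soft state constraints. Section V gives an example with hard state constraints. Assumption 3 places no limit on the size of the disturbances. Their distribution may depend on the state and the input, and it need not be known.

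For the loop closed by the algorithm under consideration, define
$$J=\sum_{k=0}^{T-1}\phi_k(x(k),u(k)),\qquad \Gamma=1+\frac{\mathbb E J}{T}.\tag{3}$$
We suppose $\Gamma<\infty$, since the bounds are otherwise empty. Throughout, $C$ denotes an absolute constant that may change between occurrences.

## III. Prediction-Correction Algorithms

It is convenient to let a *plan* $y=(y_0,\dots,y_{T-1})$ cover the whole run, although only its entries in the window are stored. Its *defects* are
$$e_0(y)=x_0-x(0),\qquad e_t(y)=x_t-A_{t-1}x_{t-1}-B_{t-1}u_{t-1}-c_{t-1}.$$
Each stage has an *anchor* $a_t$ in the domain of $\phi_t$. Let $q_t$ be the second-order Taylor polynomial of $\phi_t$ at $a_t$, and put $q=\sum_tq_t$ and $\Phi=\sum_t\phi_t$. We use the local norms
$$\|h_t\|_{a_t}^2=h_t^\top\nabla^2\phi_t(a_t)h_t,\qquad \|h\|_a^2=\sum_t\|h_t\|_{a_t}^2 .$$
The *deviation* of stage $t$ is $r_t=\|y_t-a_t\|_{a_t}$.

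The algorithms work in rounds $k=1-H,\dots,T-1$. The rounds with $k<0$ build the first plan, and their cost is included in all bounds. A *configuration* of round $k$ is a pair $(a,y)$ such that $y$ minimizes $q$ among the plans with the same entries before the window and the same defects in the window. Hence there are multipliers $\lambda_t$ such that
$$\nabla q(y)^\top(y'-y)=\sum_{t\in W_k}\lambda_t^\top\big(e_t(y')-e_t(y)\big)\tag{4}$$
for every $y'$ that agrees with $y$ before the window.

Set
$$L=\lceil\log_2(16H)\rceil,\qquad \delta=c_0L^{-4},\qquad \beta=\frac{\delta}{8L},$$
where $c_0$ is a sufficiently small absolute constant. Each stage comes with an initial anchor at which the Newton decrement of $\phi_t$ is at most $\delta$. Finding it is a problem in $d$ variables, which we do not count. For time-invariant costs and constraints it is solved once. Initially, $y$ is the unconstrained minimizer of $q$. We regard this as the configuration of round $-H$, whose window is empty.

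The last configuration of round $k-1$ is also a configuration of round $k$, because the set of competing plans only shrinks. Round $k$ must bring $e_k$ to $w(k-1)$ if $k\ge1$, and all other defects in the window to zero. Only the first and last of these defects need to change. We move them along a line segment parametrized by $\theta\in[0,1]$, using two operations.

- A **prediction of length $h$** keeps the anchors, so that $y$ is an affine function of $\theta$. Its velocity is the displacement of least $\|\cdot\|_a$-norm that produces the total change of the defects. If this norm is $\sigma$, then $\theta$ is replaced by $\min(1,\theta+h/\sigma)$.
- A **correction** of a set of stages keeps $\theta$, sets $a_t\leftarrow y_t$ on that set, and minimizes the new $q$. Correcting the whole window is a Newton step.

Each round with $k\ge0$ ends by applying the input $u_k$ of the plan.

**Algorithm 1 (full corrections, accuracy $\eta\le1/4$).** In each round:

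1. Set $\theta=0$.
2. While $\theta<1$, correct the whole window and then make a prediction of length $1/8$. Both use the same Hessian inversion.
3. Correct the whole window $\lceil\log_2\log_2(1/\eta)\rceil$ times.

**Algorithm 2 (single-stage corrections).** Maintain estimates $\hat r_t$ with $|\hat r_t-r_t|\le\beta$ for $t\in W_k$. In each round:

1. Set $\theta=0$.
2. Make a prediction of length $\delta$.
3. While $\max_t\hat r_t>\delta$, correct one stage that attains the maximum.
4. If $\theta<1$, return to 2.

Algorithm 2 never writes out the plan. Appendix E describes a tree that represents it and supplies the estimates. The next proposition shows that small deviations suffice for a good plan.

**Proposition 1.** *Suppose that $r_t\le r<1$ for all $t\in W_k$ at the end of round $k\ge0$. Then the plan is strictly feasible for (2). It satisfies the stationarity conditions of (2) exactly, with inequality multipliers such that*
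$$(1-r^2)\mu\le\pi_{t,i}\,s_{t,i}(y_t)\le\mu .$$
*In particular, its cost exceeds the optimum by at most $\nu\mu|W_k|$.*

*Proof.* Put $z_{t,i}=s_{t,i}(y_t)/s_{t,i}(a_t)-1$, so that $|z_{t,i}|\le r$. Differentiation gives $\mu\nabla q_t(y_t)=\nabla\ell_t(y_t)+G_t^\top\pi_t$, where $\pi_{t,i}=\mu(1-z_{t,i})/s_{t,i}(a_t)$. Thus $\pi_{t,i}s_{t,i}(y_t)=\mu(1-z_{t,i}^2)$. Stationarity is (4), and the last claim is weak duality. ∎

The applied input is therefore exactly that of barrier MPC with weights in $[(1-r^2)\mu,\mu]$. The same proof applies to the shorter windows of the rounds $k<0$.

## IV. Computational Complexity

Let $D(y',y)=\Phi(y')-\Phi(y)-\nabla\Phi(y)^\top(y'-y)$. For two configurations labeled $i$ and $j$, define the corresponding quantity for the models,
$$\Delta(j,i)=q^j(y^j)-q^i(y^i)-\nabla q^i(y^i)^\top(y^j-y^i).$$
By Lemma 1 in Appendix A, $\Delta$ controls $D$ up to a small error for each changed anchor. We first bound sums of $\Delta$ along the closed loop.

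**Proposition 2.** *Let Assumptions 1 and 3 hold, and suppose that every round ends with all $r_t\le1/4$. Fix $-H=k_0<k_1<\dots<k_m=T-1$. Let $X$ be the sum over $j$ of $\Delta$ between the last configurations of rounds $k_{j+1}$ and $k_j$, in this order. Then $\mathbb EX\le T\Gamma$.*

*Proof.* The model values telescope. The final plan is the closed-loop trajectory, $\phi_t\ge0$, and $|q_t(y_t)-\phi_t(y_t)|\le1/100$ by (8) below. Their net contribution is therefore at most $J+T$.

Between the ends of rounds $k_j$ and $k_{j+1}$, the defect of a stage $t\in W_{k_j}$ changes by $w(t-1)$ if $\max(k_j,0)<t\le k_{j+1}$. Otherwise it does not change. By (4),
$$X\le J+T-Z,\qquad Z=\sum_{s}\xi_s^\top w(s).\tag{5}$$
Here $\xi_s$ is either zero or the multiplier $\lambda_{s+1}$ of a round $k_j\le s$. It depends only on $w(0),\dots,w(s-1)$, so $Z$ is the terminal value of a martingale transform.

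By Lemma 1, $X$ has a deterministic lower bound. Hence the positive part of $Z$ is integrable. A discrete-time martingale transform with this property is a martingale [23]. Thus $\mathbb EZ=0$. ∎

The bound is the same whether plans are compared at every sample or only once in many samples. So small revisions cannot accumulate into a large drift. Comparing at every sample is already enough to analyze Algorithm 1. Let $R_k\ge1$ be the largest factor by which a slack of the plan shrinks from the start to the end of round $k$, and put $\Lambda=T^{-1}\mathbb E\sum_k\log(3R_k)$.

**Theorem 1.** *Under Assumptions 1–3, every round of Algorithm 1 ends within local distance $\eta$ of the solution of the barrier problem. The expected number of Hessian inversions, divided by $T$, is at most*
$$C\min\{\Gamma,\sqrt{\Gamma\Lambda}\}+2\lceil\log_2\log_2(1/\eta)\rceil .$$

*Proof.* See Appendix B. ∎

Each inversion still takes time linear in $H$. Algorithm 2 avoids this, but one correction can push other stages over the threshold. We call the corrections between two predictions a *cascade*. The next result shows that cascades remain under control.

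**Proposition 3.** *Under Assumption 1, every configuration of Algorithm 2 has $r_t\le3\delta$ for all $t$, and every cascade has fewer than $4H$ corrections.*

*Proof.* See Appendix C. ∎

To count corrections we need a metric. With $Q_t=\nabla^2\ell_t$, define
$$\chi_t(y_t)=\big(\mu^{-1/2}Q_t^{1/2}y_t,\ \log s_t(y_t)\big),\qquad \rho_t(i,j)=\min\{1,\|\chi_t(y_t^i)-\chi_t(y_t^j)\|_2\},$$
and $\rho(i,j)^2=\sum_t\rho_t(i,j)^2$. A *step* is one prediction or one correction. Put $L'=L+\log(1/\delta)$. The following counterpart of Proposition 2 holds within a round.

**Proposition 4.** *Under Assumptions 1 and 2, every round of Algorithm 2 terminates. Number its configurations $0,\dots,m$. For every partition of $[0,m]$ into consecutive intervals $[i,j]$,*
$$\sum_{[i,j]}\rho(i,j)^2\le C\big(\Delta(m,0)^++\delta^3L'm\big).$$

*Proof.* See Appendix D. ∎

We can now prove the main result.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 2 holds at every sample a plan as in Proposition 1, with $r=3\delta$. Its expected number of steps, divided by $T$, is at most $CL^{10}\Gamma$. Its expected number of arithmetic operations, comparisons and square roots, divided by $T$, is at most*
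$$C(d^3+\nu d^2)\,L^{15}\,\Gamma .$$

*Proof.* The first claim follows from Propositions 1, 3 and 4. Let $M$ be the total number of steps. Until $c_0$ is fixed below, all constants are independent of it.

For each stage $t$, choose nonoverlapping intervals $[i,j]$ of configurations, each of at most $2^L$ steps. Let $V$ be the maximum of $\sum_t\sum_{[i,j]}\rho_t(i,j)^2$ over all such choices. We bound $V$ in terms of $M$, and then $M$ in terms of $V$.

For $l=0,\dots,L$, divide the rounds into consecutive groups of $2^l$, the last possibly shorter. Let $X_l$ be the corresponding sum in Proposition 2. By Lemma 1 and (11), the sum of $\rho^2$ over these groups is at most $24X_l+C\delta^3M$. Lemma 1 also shows that the sum of $\Delta(m,0)^+$ over all rounds is at most $X_0+C\delta^3M$.

Each interval in the definition of $V$ splits into at most two parts of rounds and one run of at most $2^L$ whole rounds. Apply Lemma 2 to the runs, using the last configurations of the rounds. Apply it also within each round to the remaining parts, and bound each dyadic level by Proposition 4. This gives
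$$V\le C_1L^2\bar X+C_2L^2L'\delta^3M,\qquad \bar X=X_0+\frac1{L+1}\sum_{l=0}^LX_l,\tag{6}$$
with absolute constants $C_1,C_2$. By Proposition 2, $\mathbb E\bar X\le2T\Gamma$.

Next we count the steps. At most $2T$ predictions are the last of their round. Every other prediction has length $\delta$, and hence $\rho^2\ge\delta^2/25$ by (12). There are at most $25V/\delta^2$ of these.

At most $T$ corrections are the first of their stage. To any other correction, associate the interval since the preceding correction of the same stage. At most $H$ such intervals contain a given step. Therefore at most $HM/2^L\le M/16$ of them are longer than $2^L$. Each remaining interval has $\rho_t\ge(\delta-\beta)/4\ge\delta/5$ by (12). Consequently
$$M\le3T+\frac M{16}+\frac{50V}{\delta^2}.$$

Choose $c_0$ so small that $50C_2L^2L'\delta\le1/4$ for all $H$. Substituting (6) and absorbing the terms in $M$ gives $M\le6T+100C_1L^2\delta^{-2}\bar X$. Taking expectations here and in (6),
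$$\mathbb EM\le CL^{10}T\Gamma,\qquad \mathbb EV\le CL^2T\Gamma .$$
Lemma 3 in Appendix E converts these bounds into the stated operation count. ∎

Assumption 3 is used only to remove $Z$ from (5). For arbitrary disturbances with $\|w(k)\|\le\bar w$, and multipliers with $\|\mu\lambda_t\|\le\bar\lambda$, both theorems hold along every trajectory with $\Gamma$ replaced by $1+J/T+\bar\lambda\bar w/\mu$. Under Assumption 3, the following corollary gives bounds that do not involve the closed-loop cost.

**Corollary 1.** *Let Assumptions 1 and 3 hold. Suppose that all stage costs and slacks lie in $[0,1]$ on the stage polyhedra. Suppose also that every problem met in closed loop has a feasible point with all slacks at least $\gamma>0$. For $\varepsilon\in(0,1]$, set $\mu=\varepsilon/\nu$ and $b=\log(4\nu H/(\varepsilon\gamma))$. Then both algorithms hold, at every sample, a feasible plan whose cost is within $\varepsilon$ per stage of the optimum of (2). On average, Algorithm 1 uses*
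$$O\Big(\sqrt{\nu b\,(1/\varepsilon+b)}+\log\log(1/\eta)\Big)$$
*Hessian inversions per sample, and Algorithm 2 uses*
$$O\big((d^3+\nu d^2)\,\nu\,(1/\varepsilon+b)\log^{15}H\big)$$
*operations per sample.*

*Proof.* By Proposition 1, the plan minimizes the Lagrangian $\sum_t(\ell_t-\pi_t^\top s_t)$ subject to the dynamics. Comparing with the point of margin $\gamma$ gives $\gamma\sum\pi_{t,i}\le H+\nu\mu H\le2H$. Since $\pi_{t,i}s_{t,i}\ge\mu/2$, all slacks in the window are at least $e^{-b}$ at the end of a round. Hence $R_k\le e^b$ and $\Gamma\le1+\nu(1/\varepsilon+b)$. ∎

The matrices of the plant enter these bounds only through the logarithm of the margin. We have not optimized the exponent 15, and Theorem 2 should be read as an asymptotic statement.

## V. Examples

### A. Storage with hard limits

Consider a store $x(k+1)=x(k)+u(k)+w(k)$ of capacity $K\ge2$, with $x(0)=K/2$. Let the disturbances satisfy Assumption 3 and $|w(k)|\le1/4$. Impose $|u|\le1$ and $1/2\le x+u\le K-1/2$, and take $\ell_t=(1+p_tu)/2$ with arbitrary prices $p_t\in[-1,1]$.

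The state remains in $[1/4,K-1/4]$. Moving to the nearest point of $[1,K-1]$ and staying there leaves all slacks at least $1/4$. After dividing the constraints by $K$, Corollary 1 applies with $\gamma=1/(4K)$.

Here (2) is a possibly degenerate linear program. For $K$ of order $H$, filling the store takes a constant fraction of the horizon. For fixed $\varepsilon$, the average work per sample is nevertheless polylogarithmic in $H$.

### B. Limits of the bounds

Call a method *anchored* if it ends every round in a configuration with all $r_t\le1/4$. Call it *short-step* if it also moves between plans in steps of local length at most $1/2$. Both algorithms above have these properties. The following lower bounds, in the spirit of [24], apply to these classes only.

**Proposition 5.** *For every $H\ge2$ there are instances with $n=p=1$, $\nu=4$ and $T=2H$, satisfying Assumptions 1 and 2, with the following property. In each of $H$ rounds, an anchored method changes at least $H-1$ anchors, and a short-step method takes at least $\sqrt{H-1}$ steps. One can arrange either (a) $J/T=O(1)$, with Assumption 3 violated, or (b) $w=0$ and $\Gamma=O(H)$.*

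*Proof.* We show that in each round $k=1,\dots,H$, every stage of $W_{k-1}\cap W_k$ has a slack that changes by a factor of at least 4. A common anchor allows a factor of at most $5/3$. A short step changes the vector of logarithms of the slacks by at most 1 in Euclidean norm. Both conclusions then follow.

For (a), take $x(k+1)=x(k)+w(k)$, $|x|\le1$, $|u|\le1$, $\ell_t=0$ and $x(k)=\frac34(-1)^k$. Every planned state equals $x(k)$, so its slacks change by a factor of 7. By Proposition 1 the two input slacks have ratio between $15/16$ and $16/15$. Thus $J=O(T)$.

For (b), take $x(k+1)=x(k)+u(k)$, $x(0)=0$, $|u|\le1$, $|x|\le4H$ and $\ell_t=9\mu(-1)^tx$. All planned states satisfy $|x_t|\le2H$. The state multipliers therefore contribute at most $\mu/2$ to the stationarity condition for $u_t$.

If an even number of stages follows $t$ in the window, the two input multipliers differ by at most $\mu/2$. By Proposition 1, both input slacks are then at least $1/2$. If the number is odd, the multipliers differ by between $8.5\mu$ and $9.5\mu$, and the smaller slack lies in $[1/12,1/8]$. The parity changes in each of these rounds, and every realized $\phi_t$ is $O(H)$. ∎

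For these methods, part (a) shows that Assumption 3 cannot be dropped. Part (b) shows that the powers $\sqrt\Gamma$ in Theorem 1 and $\Gamma$ in Theorem 2 cannot be lowered.

## VI. Conclusion

For strictly feasible linear MPC with a fixed barrier weight and unpredictable disturbances, the closed-loop cost bounds the average computation. The number of Hessian inversions per sample is bounded by this cost for every horizon, and the arithmetic per sample can be made polylogarithmic in the horizon. Stability of the loop is a separate question. Nonlinear plants, receding terminal ingredients and deadlines for individual samples are not covered.

## Appendix

### A. Auxiliary lemmas

Each $\phi_t$, and each sum of them over distinct stages, is self-concordant. We use the following facts [25, Ch. 5]. Let $\phi$ be such a function, $q$ its quadratic model at $a$, and $r=\|y-a\|_a<1$. Then $y$ is in the domain of $\phi$, and
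$$(1-r)\|h\|_a\le\|h\|_y\le\frac{\|h\|_a}{1-r},\tag{7}$$
$$|\phi(y)-q(y)|\le\frac{r^3}{3(1-r)},\qquad \|\nabla\phi(y)-\nabla q(y)\|_y^*\le\Big(\frac r{1-r}\Big)^2.\tag{8}$$
With $\omega(z)=z-\log(1+z)$, the Bregman divergence satisfies
$$D(y',y)\ge\omega(\|y'-y\|_y)\ge\tfrac12\|y'-y\|_y-1.\tag{9}$$
If the Newton decrement at $y$ on an affine set is at most $1/9$, the minimizer $y^\star$ on that set satisfies
$$\|y^\star-y\|_y\le\tfrac98\cdot\text{decrement}\le\tfrac18,\qquad \phi(y)-\phi(y^\star)\le1.\tag{10}$$

If $z=\|y_t^j-y_t^i\|_{y_t^i}\le1/2$, then $z/2\le\rho_t(i,j)\le2z$ by the definition of $\chi_t$. Using (9) for $z\le1/2$ and for $z>1/2$, we obtain for the divergence $D_t$ of $\phi_t$
$$D_t(y_t^j,y_t^i)\ge\rho_t(i,j)^2/12.\tag{11}$$
If both points are within local distance $4\delta$ of a point $a_t$, then (7) gives
$$\rho_t(i,j)\ge\tfrac14\|y_t^j-y_t^i\|_{a_t}.\tag{12}$$

**Lemma 1.** *Let two pairs $(a^i,y^i)$ and $(a^j,y^j)$, not necessarily configurations, have all deviations at most $r\le1/4$. If their anchors differ in $U$ stages, then*
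$$\Delta(j,i)\ge\tfrac12D(y^j,y^i)-Cr^3U .$$

*Proof.* We argue stage by stage. If the anchors agree, the contribution to $\Delta$ is $\frac12\|y_t^j-y_t^i\|_{a_t}^2$. By (7) this is at least $(1-r)^2D_t\ge D_t/2$.

Otherwise, put $z=\|y_t^j-y_t^i\|_{y_t^i}$ and $\tau=(r/(1-r))^2\le1/9$. By (8) the contribution is at least $D_t-\tau z-Cr^3$. By (9),
$$\tau z-\tfrac12D_t\le\sup_{z\ge0}\big(\tau z-\tfrac12\omega(z)\big)\le C\tau^2 .$$
Since $\tau^2\le Cr^3$, the claim follows. ∎

The next lemma is the chaining argument of Rademacher and Menshov.

**Lemma 2.** *Let $z_0,\dots,z_m$ be points of a metric space. For $I=[i,j]$, write $\rho(I)$ for the distance from $z_i$ to $z_j$. Let $\mathcal D_l$ consist of the intervals $[h2^l,(h+1)2^l]\subset[0,m]$ with $h$ an integer. For any family $\mathcal I$ of nonoverlapping intervals of length at most $2^L$,*
$$\sum_{I\in\mathcal I}\rho(I)^2\le2(L+1)\sum_{l=0}^L\sum_{I\in\mathcal D_l}\rho(I)^2 .$$

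*Proof.* Each interval is a union of at most $2(L+1)$ nonoverlapping dyadic intervals. Apply the triangle and Cauchy–Schwarz inequalities. No dyadic interval is used twice. ∎

### B. Proof of Theorem 1

In this proof, all functions and norms are restricted to the window. We claim that $r=\|y-a\|_a\le1/4$ throughout. If this holds, the Newton decrement at $y$ is at most $(r/(1-r))^2\le1/9$ by (8). A correction followed by a prediction then leaves $r\le1/9+1/8<1/4$. A round ends with $r\le1/9$, and the entering stage adds at most $\delta$. This proves the claim.

Each final correction replaces $2r$ by at most $(2r)^2$. Together with (10), this gives accuracy $\eta$.

Fix a round. Let $y^\star(\theta)$ minimize $\Phi$ for the defects at $\theta$, and let $\psi(\theta)$ be the minimum value. The minimizer exists because $\Phi$ has compact sublevel sets and both ends of the segment are strictly feasible. By the implicit function theorem, $\sqrt{\psi''(\theta)}$ is the least norm at $y^\star(\theta)$ of a displacement producing the total change of the defects.

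During a prediction, (7) and (10) give $\sqrt{\psi''}\ge\frac34\cdot\frac78\,\sigma\ge\sigma/2$. Every prediction but the last advances $\theta$ by $1/(8\sigma)$. The number $N_k$ of predictions therefore satisfies
$$N_k-1\le\min\Big\{512D_k^\star,\ 16\int_0^1\sqrt{\psi''}\,d\theta\Big\},\tag{13}$$
where
$$D_k^\star=\int_0^1(1-\theta)\psi''\,d\theta=D(y^\star(1),y^\star(0)).$$

The integral $\int_0^1\psi''$ is the symmetrized divergence between the same two points. A slack multiplied by $z$ contributes $(z-1)^2/z$ to it, and contributes $z-1-\log z$ to $D_k^\star$. The ratio of these is at most $2\max(1,1/z)$. For the quadratic costs the ratio is 2. By (10), $1/z\le2R_k$, and so $\int_0^1\psi''\le4R_kD_k^\star$. With $\tau=1/(4R_k)$, the Cauchy–Schwarz inequality gives
$$\Big(\int_0^1\sqrt{\psi''}\,d\theta\Big)^2\le\int_0^1(1-\theta+\tau)\psi''\,d\theta\int_0^1\frac{d\theta}{1-\theta+\tau}\le2D_k^\star\log(1+4R_k).\tag{14}$$

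Let $y$ and $y'$ be the first and last plans of the round, and let $\Delta_k$ be the corresponding value of $\Delta$. Lemma 1, applied with the window as a single stage, gives $D(y',y)\le2\Delta_k+C$. The displacements $y'-y$ and $y^\star(1)-y^\star(0)$ change the defects equally. Hence
$$D_k^\star\le\Phi(y')-\Phi(y^\star(0))-\nabla\Phi(y^\star(0))^\top(y'-y).$$
By (7) and (10), $\|\nabla\Phi(y^\star(0))-\nabla\Phi(y)\|_y^*\le C$. Using (10) and then (9),
$$D_k^\star\le D(y',y)+1+C\|y'-y\|_y\le C(\Delta_k+C).$$
Proposition 2 now gives $\mathbb E\sum_kD_k^\star\le CT\Gamma$. Sum (13) over the at most $2T$ rounds. For the second term of the minimum, use (14) and the Cauchy–Schwarz inequality. ∎

### C. Proof of Proposition 3

Number the configurations of a cascade from 0, and let $\bar r_i$ be the largest deviation in the window at configuration $i$. Before a prediction all deviations are at most $\delta+\beta$. So $\bar r_0\le2\delta+\beta$, and stages outside the window keep deviation at most $\delta+\beta$.

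Suppose $\bar r_i\le3\delta$. By (8), a correction changes the gradient of the model at the current plan by at most $C\delta^2$ in the new dual norm. The plan moves by no more than this, and thus $\bar r_{i+1}\le\bar r_i+\beta$.

Let $N$ be any index such that $\bar r_i\le3\delta$ for all $i<N$. Then $\bar r_N\le4\delta$. The defects are constant during the cascade, so (4) gives $\Delta(j,i)+\Delta(i,j)=0$. By Lemma 1 and (11),
$$\rho(i,j)^2\le C\delta^3(j-i),\qquad 0\le i<j\le N.$$

Take $l<L$ with $2^l\le N$, and put $I=[\max(0,N-2^{l+1}),N]$. Let $v_t$ be the largest sum of $\rho_t^2$ over nonoverlapping subintervals of $I$. Let $n_t$ count the corrections of stage $t$ among the last $2^l$. By (12), two successive corrections of a stage are at $\rho_t$-distance at least $\delta/5$. Together with Lemma 2, this gives
$$\sum_tv_t\le CL^2\delta^32^l,\qquad v_t\ge(n_t-1)\frac{\delta^2}{25},\qquad\sum_tn_t=2^l.\tag{15}$$
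The window has at most $H$ stages and $L^2\delta$ is small, so (15) is impossible when $2H\le2^l<4H$. Hence $N<4H$.

It remains to show that $\bar r_N\le3\delta$. Let $m_l$ be the minimum of $\bar r_i$ over $\max(0,N-2^l)\le i\le N$, and suppose $2^l<N$. By (15), some stage has $n_t\ge1$ and $v_t\le CL^2\delta^3n_t$. The second inequality in (15) forces $n_t=1$. Since $v_t<\delta^2/25$, this stage is corrected only once in all of $I$.

At that correction, the greedy rule gives $r_t\ge m_l-2\beta$. At all earlier configurations in $I$ the stage has the same anchor. By (12), its deviation there differs by at most
$$4\sqrt{v_t}\le CL\delta^{3/2}\le\beta,$$
where we used $\delta=c_0L^{-4}$. Therefore $m_{l+1}\ge m_l-3\beta$.

If $\bar r_N>3\delta$, then $m_0>3\delta-\beta$. Iterating until $2^l\ge N$ gives
$$\bar r_0>3\delta-(3L+1)\beta\ge\tfrac52\delta,$$
which contradicts $\bar r_0\le2\delta+\beta$. ∎

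### D. Proof of Proposition 4

Let $\theta_j$ be the parameter of configuration $j$, and put $h_j=\Delta(j,0)$. By (4), there are scalars $f_i$ with $f_0=0$ such that
$$\Delta(j,i)=h_j-h_i-f_i(\theta_j-\theta_i).\tag{16}$$
This also holds when $j$ is replaced by any pair $\dagger$ that has the same past and the target defects, with $\theta_\dagger=1$. Hence
$$\theta_jh_\dagger-h_j=(1-\theta_j)\Delta(0,j)+\theta_j\Delta(\dagger,j).\tag{17}$$

To prove termination, let $\dagger$ be a strictly feasible plan, anchored at itself in the window and equal to configuration 0 elsewhere. By (17) and Lemma 1, $h_j$ is bounded above throughout the round. By Lemma 1 again, so is $D(y^j,y^0)$. All plans and anchors thus lie in a compact subset of the open domain of $\Phi$. The speeds $\sigma$ are bounded there, so there are finitely many predictions. Each cascade is finite by Proposition 3.

Now take $\dagger=m$. By Lemma 1 and (11), there is $\alpha=C\delta^3\min(m,H)$ such that $\rho(i,j)^2/24\le\Delta(j,i)+\alpha$ for all $i,j$. Equations (16) and (17) give
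$$h_j\le\theta_jh_m^++\alpha,\qquad f_j\theta_j=\Delta(j,0)+\Delta(0,j)\ge-2\alpha .$$

Consider an interval $[i,j]$ of the partition. The first step is a prediction, so $\theta_j\ge\theta_1>0$. If $\theta_j\le2\theta_i$, we use Lemma 1, (16), and the inequality $z-1\le\log_2z$ on $[1,2]$ to get
$$\frac{\rho(i,j)^2}{24}\le h_j-h_i+2\alpha\log_2\frac{\theta_j}{\theta_i}+C\delta^3(j-i).$$
If $\theta_j>2\theta_i$, the triangle inequality through configuration 0 gives
$$\frac{\rho(i,j)^2}{24}\le2(h_i+\alpha)+2(h_j+\alpha)\le h_j-h_i+4\theta_jh_m^++8\alpha .$$
There are at most $1+\log_2(1/\theta_1)$ intervals of the second kind, and their values $\theta_j$ sum to at most 2. Adding over the partition,
$$\sum\rho(i,j)^2\le C\big(h_m^++\delta^3m+\alpha\log(1/\theta_1)\big).$$

Finally, either $\theta_1=1$ or $\theta_1=\delta/\sigma$. In the latter case, the least-norm property, (7), (9) and Lemma 1 give
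$$\sigma\le\|y^m-y^0\|_{a^0}\le C(1+\alpha+h_m^+).$$
Since $\alpha\le H$, we have
$$\alpha\log(1+\alpha+h_m^+)\le\alpha\log(1+\alpha)+h_m^+\le\alpha L+h_m^+ .$$
Thus $\alpha\log(1/\theta_1)\le h_m^++C\delta^3L'm$, which completes the proof. ∎

### E. Implementation of Algorithm 2

**Lemma 3.** *With $M$ and $V$ as in the proof of Theorem 2, Algorithm 2 can be carried out in*
$$O\big((Ld^3+\nu d^2)M+d^2L^3\beta^{-2}V\big)$$
*operations.*

*Proof.* A *node* is a dyadic interval of stages $[h2^l,(h+1)2^l)$ contained in the window. There are at most $L$ levels, and the window is a disjoint union of at most $2L$ maximal nodes.

*Representation.* For a node $v=[t_1,t_2)$ and an argument $\zeta=(x,\kappa)\in\mathbb R^{2n}$, minimize
$$\sum_{t\in v}q_t(y_t)+\kappa^\top x_{t_2}$$
subject to $x_{t_1}=x$ and the dynamics with the current defects. By strict convexity the solution is unique and affine in $\zeta$. The optimal value is quadratic, with Hessian $P\succeq0$ in $x$ and $-S\preceq0$ in $\kappa$. Its gradient consists of the initial costate and the final state.

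For two adjacent intervals, the state and costate at their junction are found by solving a system with matrix $I+S_1P_2$. This matrix is invertible because $S_1$ and $P_2$ are positive semidefinite. Each node stores:

- its value function;
- the affine maps from its argument to those of its children;
- a matrix $K_v$ such that changing the argument by $\zeta$ changes the solution by squared $\|\cdot\|_a$-norm $\zeta^\top K_v\zeta$.

These objects are computed from the children in $O(d^3)$ operations, and at a leaf in $O(d^3+\nu d^2)$.

A correction changes one leaf. A prediction changes the initial state and at most one leaf. A new round creates or changes $O(L)$ nodes. In each case we rebuild the affected nodes and flag them. Merging the maximal nodes, with $\kappa=0$ at the end of the window, gives their arguments in $O(Ld^3)$ operations. Any entry of the plan can then be read by descending the tree. The squared speed $\sigma^2$ is the second derivative in $\theta$ of the quadratic optimal value, so three evaluations determine it. All of this costs $O(Ld^3+\nu d^2)$ per step.

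*Estimates.* Each node remembers its argument $\bar\zeta_v$ at its last *refresh*. After every step, we visit all maximal nodes. A visited node with current argument $\zeta_v$ is refreshed if it is flagged or if
$$(\zeta_v-\bar\zeta_v)^\top K_v(\zeta_v-\bar\zeta_v)>(\beta/L)^2.$$
A refresh clears the flag, stores $\zeta_v$, and visits both children. At a leaf it sets $\hat r_t=r_t$ and updates a heap of the estimates.

Consider the chain of nodes from a maximal node down to a leaf $t$. The maximal node has just been visited, and each other node was last visited when its parent was last refreshed. Between the last refresh and the last visit of a node, its data did not change and its part of the plan had net displacement at most $\beta/L$. Adding along the chain gives $|\hat r_t-r_t|\le\beta$.

*Number of refreshes.* Fix a level. There are $O(M)$ flagged refreshes at this level. To any other refresh, associate the interval since the preceding refresh of that node. At most $HM/2^L$ of these intervals have more than $2^L$ steps. On each of the others the anchors in the node are constant, so (12) gives
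$$\sum_{t\in v}\rho_t^2\ge\frac{\beta^2}{16L^2}.$$
Nodes of one level are disjoint. Hence there are $O(M+L^2\beta^{-2}V)$ refreshes per level. Each costs $O(d^2)$, plus $O(L)$ for the heap at the leaf level. Summing over the levels proves the lemma. ∎

Since $\beta^{-2}=O(L^{10})$ and $\mathbb EV=O(L^2T\Gamma)$, the second term has expectation $O(d^2L^{15}T\Gamma)$, as used in Theorem 2.
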